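\documentclass[journal,letterpaper,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,bm}
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\hth}{\hat{\bm{\theta}}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\rank}{\mathsf{rank}\,}

\title{One Constraint Beyond the Nullity of the Fisher Information Matrix Suffices for Unbiased Estimation in Algebraic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

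\begin{document}
\maketitle

\begin{abstract}
When the Fisher information matrix (FIM) has generic nullity $\nu$, it takes $\nu$ constraints to make the constrained Cram\'er-Rao bound (CRB) finite. This may be too few for an unbiased estimator to exist. In this paper, we show that $\nu+1$ constraints are enough in every algebraic model, that is, for independent samples from a regular exponential family whose mean is an algebraic function of the parameter. The sample size must be large enough, and one sample will do in Gaussian noise. Moreover, at almost every parameter and for every $m>\nu$, a joint design of $m$ constraints and an exactly unbiased estimator attains, asymptotically in the sample size, the smallest CRB of any $m$ constraints. The extra constraint cannot be dropped. In blind channel estimation in Gaussian noise, with at least two symbols and two channel coefficients, no minimum constraint function admits an unbiased estimator with finite variance. For polynomial signals in Gaussian noise, it is undecidable which of $\nu$ and $\nu+1$ is the right number. Outside the algebraic class, $\nu+3$ constraints suffice for trigonometric polynomial signals in Gaussian noise, while the Bradley-Terry model requires every parameter to be fixed.
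\end{abstract}

\section{Introduction} \label{sec_intro}
This paper determines how many constraints must be put on an unidentifiable parameter before it has an unbiased estimator, and how accurate that estimator can be. A singular Fisher information matrix (FIM) rules out unbiased estimators of the whole parameter with finite variance \cite{StoicaMarzetta}. The usual remedy is to impose a constraint $\bm{f}(\bth)=\bm{0}$ and to judge estimators by the constrained Cram\'er-Rao bound (CRB) \cite{GormanHero,StoicaNg,BenHaimEldar}, which is now available for arbitrary constraint sets \cite{DoLozano}.

If the FIM $\bJ$ has nullity $\nu$, a finite constrained CRB needs at least $\nu$ scalar constraints. Li and Yeh \cite{LiYeh} call $\bm{f}$ a \emph{minimum constraint function} if it gives a finite bound with exactly $\nu$ of them. They prove that the Moore-Penrose generalized inverse $\bJ^\dagger$ has the least trace among the resulting bounds; see also the earlier work of de Carvalho, Cioffi and Slock \cite{Carvalho}. They propose $\bJ^\dagger$ as a benchmark for the joint design of constraints and unbiased estimators, and they ask about designs with more than $\nu$ constraints.

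A finite CRB, however, is only a first-order necessary condition for unbiasedness. Unbiased estimators are known not to exist in various problems with singular points \cite{LiuBrown,HiranoPorter}. They also fail to exist, under mild conditions, if the estimate must lie in a compact constraint set \cite{SomekhBaruch}, and weaker notions of unbiasedness have been developed for constrained problems \cite{Nitzan}. On the positive side, polynomials in the mean of a statistic can always be estimated without bias from enough samples \cite{Halmos,Hoeffding}. These results take the estimation problem as given. They do not say whether \emph{some} choice of a few constraints makes unbiased estimation possible.

Consider blind channel estimation from $\bm{y}=\bm{s}*\bm{h}+\bm{n}$, where $\nu=1$ for real signals. It is asserted in \cite{LiYeh} that an unbiased estimator exists once a pilot symbol has removed the scalar ambiguity. We will see that this is false for a pilot and for every other single constraint. The mean of an estimator in Gaussian noise is an entire function of the noiseless signal, so unbiasedness near one parameter has consequences at distant and even complex parameters. One might therefore expect the number of constraints needed to grow with the block length. In fact it is two.

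Our main contribution is the following theorem. \emph{In every algebraic model, the least number of constraints that admits an unbiased estimator is either $\nu$ or $\nu+1$.} Here a model is algebraic if it consists of independent samples from a regular exponential family whose mean is an algebraic function of $\bth$. Examples are blind channel estimation, phase retrieval, tensor decomposition and range-based localization in Gaussian noise, Gaussian factor analysis, and latent class models. We allow any sufficiently large sample size $N$, although $N=1$ suffices in Gaussian noise. The estimate is not required to satisfy the constraint.

For algebraic models we also solve the joint design problem with more than $\nu$ constraints, to first order. Let $\bth\in\R^n$ and $\nu<m<n$. At almost every parameter, the least mean-square error (MSE) over all choices of $m$ constraints and an exactly unbiased estimator is
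\begin{equation}
\frac{1}{N}\sum_{i=1}^{n-m}\frac{1}{\lambda_i(\bJ)}+O(N^{-2}). \label{eq_optimum}
\end{equation}
The lower bound follows from the argument of \cite{LiYeh}; what is new is that it is achieved. For $m=\nu$, by contrast, the class of designs is empty in blind channel estimation, and no algorithm can decide whether it is empty for a given polynomial signal in Gaussian noise.

Section \ref{sec_prelim} fixes the setting and collects known tools. Section \ref{sec_enough} constructs the designs and proves their optimality. Section \ref{sec_needed} shows that the extra constraint is needed in standard models, treats constraints on the transmitted data alone, and proves the undecidability result. Two classes of non-algebraic models are studied in Section \ref{sec_nonalg}. Section \ref{sec_concl} discusses limitations and open questions.

\subsection*{Notation}
Vectors and matrices are bold. The Jacobian matrix of a map $\bm{f}$ is $D\bm{f}$, and $|\cdot|$ is the Euclidean norm. The $i$th largest eigenvalue of a symmetric matrix is $\lambda_i(\cdot)$, and inequalities between symmetric matrices refer to the nonnegative-definite order. Smooth means infinitely differentiable. The letter $C$ stands for constants that may change from line to line.

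\section{Preliminaries} \label{sec_prelim}
Consider a regular exponential family, with densities $\exp(\bm{\eta}^T\bm{t}(\bm{y})-\kappa(\bm{\eta}))$ with respect to a fixed measure. Its natural parameter space $\mathcal{H}\subset\R^p$ is open, and the covariance matrix $\bS$ of $\bm{t}$ is nonsingular. We index the family by the mean $\bz=\mathsf{E}[\bm{t}]$. The mean ranges over an open set $\mathcal{Z}$, and $\bz\mapsto\bm{\eta}(\bz)$ is an analytic diffeomorphism onto $\mathcal{H}$ \cite{Brown}. By \emph{Gaussian noise} we mean the family $\bm{y}=\bz+\bm{n}$ with $\bm{n}\sim\mathcal{N}(\bm{0},\sigma^2\bm{I})$ and $\sigma$ known. Other examples are the zero-mean Gaussian laws, indexed by their covariance, and the positive laws on a finite alphabet, indexed by their probabilities.

A \emph{model} is a nonconstant real-analytic map $\bmu:\Theta\to\mathcal{Z}$ on a connected open set $\Theta\subset\R^n$. We observe $N$ independent samples from the law with mean $\bmu(\bth)$. The FIM of one sample, its generic rank and its generic nullity are
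\begin{equation}
\bJ=D\bmu^T\bS^{-1}D\bmu,\qquad r\triangleq\max_{\bth}\rank\bJ(\bth),\qquad \nu\triangleq n-r. \notag
\end{equation}
By analyticity, the rank equals $r$ outside a closed set of measure zero.

\begin{defn}
A model is \emph{algebraic} if for each $j$ there is a nonzero real polynomial $P_j$ with $P_j(\bth,\mu_j(\bth))=0$ on $\Theta$.
\end{defn}

This is a parametric version of the algebraic exponential families of \cite{DrtonSullivant}.

\begin{defn} \label{def_design}
A \emph{design of rank $m$ at $\bth_0$} consists of
\begin{enumerate}
\item a smooth $\R^m$-valued function $\bm{f}$, defined near $\bth_0$, with $\bm{f}(\bth_0)=\bm{0}$ and $\rank D\bm{f}(\bth_0)=m$, and
\item an $\R^n$-valued estimator $\hth$ that has finite second moment at $\bth_0$ and is unbiased at every zero of $\bm{f}$ in some neighbourhood of $\bth_0$.
\end{enumerate}
The least $m$ for which a design exists, for some $\bth_0$ and some $N$, is denoted by $m^*$.
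\end{defn}

A constant estimator shows that $m^*\le n$. The definition is deliberately weak, which strengthens our impossibility results. The estimators of Section \ref{sec_enough} will be unbiased on the whole zero set of $\bm{f}$.

The next two lemmas are standard.

\begin{lem} \label{lem_mean}
If $\hth$ has finite second moment at $\bz_0$, then its mean function $\bg(\bz)\triangleq\mathsf{E}_{\bz}[\hth]$ is defined and analytic on the open set
\begin{equation}
\mathcal{Z}(\bz_0)\triangleq\{\bz:\ 2\bm{\eta}(\bz)-\bm{\eta}(\bz_0)\in\mathcal{H}\}. \notag
\end{equation}
In Gaussian noise, $\bg$ extends to an entire map on $\C^p$ with $|\bg(\bz)|\le Ce^{C|\bz|^2}$. On a finite alphabet, $\bg$ is a polynomial.
\end{lem}
\begin{proof}
For $\bz\in\mathcal{Z}(\bz_0)$ the likelihood ratio of $\bz$ to $\bz_0$ is square integrable, so $\hth$ is integrable by the Cauchy-Schwarz inequality. A Laplace transform is analytic in the interior of its domain \cite{Brown}. In Gaussian noise the likelihood ratio is entire in $\bz$, with $L^2$ norm $\exp(N|\bz-\bz_0|^2/2\sigma^2)$. On a finite alphabet the probability of each sample sequence is a polynomial in $\bz$.
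\end{proof}

\begin{lem} \label{lem_poly}
Let $\bg$ be a real polynomial map. For $N\ge\deg\bg$ there is an estimator with mean $\bg(\bz)$ for all $\bz\in\mathcal{Z}$ and with covariance
\begin{equation}
N^{-1}D\bg\,\bS\,D\bg^T+O(N^{-2}), \notag
\end{equation}
uniformly on compact sets. In Gaussian noise this holds for all $N\ge1$. In that case $\mathrm{Re}\,\bg$ also has an unbiased estimator with finite variance whenever $\bg$ is entire and $|\bg(\bz)|\le Ce^{C|\bz|}$.
\end{lem}
\begin{proof}
Replace each monomial $z_{j_1}\cdots z_{j_k}$ by the average of $t_{j_1}(\bm{y}_{i_1})\cdots t_{j_k}(\bm{y}_{i_k})$ over distinct indices $i_1,\dots,i_k$ \cite{Halmos}. The covariance of this U-statistic is computed in \cite{Hoeffding}.

In Gaussian noise, use $\mathrm{Re}\,\mathsf{E}_{\bm{\xi}}[\bg(\bar{\bm{y}}+\mathrm{i}\bm{\xi})]$ as in \cite{Stefanski}, where $\bar{\bm{y}}$ is the sample mean and $\bm{\xi}\sim\mathcal{N}(\bm{0},\sigma^2\bm{I}/N)$ is independent of it. The vector $\bar{\bm{y}}-\bz+\mathrm{i}\bm{\xi}$ is circularly symmetric, so the mean value property gives unbiasedness. The estimator grows at most exponentially, so its variance is finite. For polynomial $\bg$, its finite Hermite expansion gives the covariance.
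\end{proof}

We will use the constrained CRB \cite{StoicaNg,BenHaimEldar} in the following form, together with the eigenvalue argument of \cite{LiYeh}.

\begin{theorem} \label{thm_crb}
Given a design of rank $m<n$ at $\bth_0$, let the columns of $\bU$ be an orthonormal basis of $\ker D\bm{f}(\bth_0)$. Then $\bU^T\bJ\bU$ is nonsingular, so $m\ge\nu$. At $\bth_0$,
\begin{equation}
N\,\mathsf{cov}(\hth)\ge\bm{C}\triangleq\bU(\bU^T\bJ\bU)^{-1}\bU^T,\qquad \mathsf{tr}\,\bm{C}\ge\sum_{i=1}^{n-m}\frac{1}{\lambda_i(\bJ)}. \notag
\end{equation}
\end{theorem}
\begin{proof}
Differentiating $\bg(\bmu(\bth))=\bth$ along the constraint set gives $D\bg\,D\bmu\,\bU=\bU$, so $D\bmu\,\bU$ has full column rank. The matrix $\bm{W}\triangleq\bm{C}D\bmu^T\bS^{-1}$ satisfies
\begin{equation}
\bm{W}D\bmu\,\bU=\bU,\qquad \bm{W}\bS\bm{W}^T=\bm{C}, \label{eq_W}
\end{equation}
and $D\bg\,\bS\bm{W}^T=\bm{C}$. The ordinary CRB for the full exponential family now gives
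\begin{equation}
N\,\mathsf{cov}(\hth)\ge D\bg\,\bS\,D\bg^T=\bm{C}+(D\bg-\bm{W})\bS(D\bg-\bm{W})^T\ge\bm{C}. \notag
\end{equation}
Finally, $\lambda_i(\bU^T\bJ\bU)\le\lambda_i(\bJ)$ by the Poincar\'e separation theorem \cite{HornJohnson}.
\end{proof}

\section{One More Constraint Is Enough} \label{sec_enough}
Throughout this section the model is algebraic. We first construct designs of rank $\nu+1$, and then optimize designs of every rank above $\nu$.

\subsection{Existence of Unbiased Estimators}
The following theorem says that it is enough to fix $\nu$ entries of $\bth$ and the value of one further function. The same entries and the same function serve for almost every parameter.

\begin{theorem} \label{thm_exist}
For every algebraic model there are a subvector $\bth'$ of $\nu$ entries of $\bth$, a function $\phi$ that is a polynomial in $\bth$ and $\bmu(\bth)$, a relatively closed set $\mathcal{E}\subset\Theta$ of measure zero, and an integer $N_0$ with the following property. For $\bth_0\notin\mathcal{E}$ and $N\ge N_0$, the constraint
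\begin{equation}
\bth'=\bth_0',\qquad \phi(\bth)=\phi(\bth_0) \label{eq_universal}
\end{equation}
has rank $\nu+1$ at $\bth_0$, and some estimator is unbiased with finite variance on its whole solution set. In Gaussian noise, $N_0=1$. In particular,
\begin{equation}
\nu\le m^*\le\nu+1. \notag
\end{equation}
\end{theorem}

Relabel the entries of $\bth$ and $\bmu$ so that $\delta\triangleq\det(\partial\mu_i/\partial\theta_j)_{i,j\le r}$ is not identically zero, and put $\bth'\triangleq(\theta_{r+1},\dots,\theta_n)$. Once $\bth'$ is known, two obstacles prevent $\bth$ from being a polynomial in $\bmu(\bth)$: the inverse map has several branches, and it has denominators. The next lemma removes both with a single function. Its ingredients, primitive and integral elements and the inversion of one function, are classical \cite{Lang}.

\begin{lem} \label{lem_key}
There are a real polynomial $\Phi$ and a real polynomial map $\bm{G}$ such that $\phi(\bth)\triangleq\Phi(\bth,\bmu(\bth))$ satisfies
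\begin{equation}
\bth=\bm{G}\big(\bmu(\bth),\bm{\psi}(\bth)\big),\qquad \bm{\psi}\triangleq(\bth',1/\phi), \label{eq_key}
\end{equation}
wherever $\phi\ne0$. The gradient of $\phi$ with respect to $(\theta_1,\dots,\theta_r)$ is not identically zero.

Given finitely many rational functions of $\bth$ whose denominators have no zeros in $\Theta$, one can choose $\phi$ so that they too are polynomials in $(\bmu,\bm{\psi})$ wherever $\phi\ne0$.
\end{lem}
\begin{proof}
The analytic functions on the connected set $\Theta$ form an integral domain. Inside its field of fractions, consider the field $\mathbb{K}\triangleq\R(\bth,\bmu)$, the ring $\mathcal{B}\triangleq\R[\bmu,\bth']$, and the field of fractions $\mathbb{F}$ of $\mathcal{B}$.

Since the model is algebraic, $\mathbb{K}$ has transcendence degree $n$ over $\R$. The $n$ functions $\mu_1,\dots,\mu_r,\bth'$ are local coordinates where $\delta\ne0$, so they are algebraically independent. Hence $\mathbb{K}$ is a finite extension of $\mathbb{F}$, generated by $\theta_1,\dots,\theta_r$.

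By the primitive element theorem, $\mathbb{K}=\mathbb{F}[w]$ for some nonzero real linear combination $w$ of $\theta_1,\dots,\theta_r$. Multiply $w$ by a common denominator, in $\mathcal{B}$, of the coefficients of its minimal polynomial. Then $w$ is a nonzero element of $\R[\bth,\bmu]$, it still generates $\mathbb{K}$, and
\begin{equation}
w^d+b_1w^{d-1}+\dots+b_d=0,\qquad b_1,\dots,b_d\in\mathcal{B}. \label{eq_integral}
\end{equation}
Clearing denominators again, choose a nonzero $\Delta\in\mathcal{B}$ such that $\Delta\chi\in\mathcal{B}[w]$ whenever $\chi$ is an entry of $\bth$ or one of the given rational functions. Define
\begin{equation}
\phi\triangleq\Delta\,w. \notag
\end{equation}

Where $\phi\ne0$, both $\Delta$ and $w$ are nonzero, and $1/w=\Delta/\phi$. Dividing (\ref{eq_integral}) by $w^{d-1}$, we obtain
\begin{equation}
w=-\sum_{j=1}^{d}b_j\left(\frac{\Delta}{\phi}\right)^{j-1},\qquad \frac{1}{\Delta}=\frac{w}{\phi}. \notag
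\end{equation}
So $w$ and $1/\Delta$ are polynomials in $1/\phi$ with coefficients in $\mathcal{B}$. The same is then true of each $\chi$, which proves (\ref{eq_key}) and the last assertion.

We are free to replace $\Delta$ by $\mu_1\Delta$. If both $\phi$ and $\mu_1\phi$ had identically zero gradient with respect to $(\theta_1,\dots,\theta_r)$, so would $\mu_1$, contrary to $\delta\not\equiv0$. One of the two choices therefore has the required gradient.
\end{proof}

\begin{proof}[Proof for Theorem \ref{thm_exist}]
Choose each $P_j$ of least possible degree in its last variable, and let $P_j'$ be its derivative in that variable. By minimality, $P_j'(\bth,\mu_j(\bth))$ is not identically zero. Let $\mathcal{E}$ be the zero set of the nonzero analytic function
\begin{equation}
\phi\cdot\delta\cdot\Big(\sum_{j\le r}(\partial\phi/\partial\theta_j)^2\Big)\cdot\prod_{j\le p}P_j'(\bth,\mu_j(\bth)). \notag
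\end{equation}
This set is relatively closed and has measure zero, and (\ref{eq_universal}) has rank $\nu+1$ at every $\bth_0\notin\mathcal{E}$.

On the solution set of (\ref{eq_universal}), identity (\ref{eq_key}) reads $\bth=\bg(\bmu(\bth))$, where $\bg(\bz)\triangleq\bm{G}(\bz,\bm{\psi}(\bth_0))$ is a polynomial of degree at most $\deg\bm{G}$. Lemma \ref{lem_poly} supplies the estimator. The inequality $m^*\ge\nu$ follows from Theorem \ref{thm_crb}.
\end{proof}

\subsection{Optimal Joint Design of Constraints and Estimators}
We keep the set $\mathcal{E}$ just defined. Outside it, every finite constrained CRB of rank greater than $\nu$ is achieved to first order.

\begin{theorem} \label{thm_optimal}
In an algebraic model, let $\bth_0\notin\mathcal{E}$ and $\nu<m<n$. Let $\bU$ be any matrix with $n-m$ orthonormal columns such that $\bU^T\bJ(\bth_0)\bU$ is nonsingular. Then there is a constraint function $\bm{f}$ of rank $m$ at $\bth_0$, with $\bm{f}(\bth_0)=\bm{0}$ and $D\bm{f}(\bth_0)\bU=\bm{0}$, that has the following property. For all large $N$, and for all $N\ge1$ in Gaussian noise, some estimator is unbiased on the whole zero set of $\bm{f}$ and satisfies, at $\bth_0$,
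\begin{equation}
\mathsf{cov}(\hth)=N^{-1}\bU(\bU^T\bJ\bU)^{-1}\bU^T+O(N^{-2}). \notag
\end{equation}
Consequently, the infimum of the MSE at $\bth_0$ over all designs of rank $m$ at $\bth_0$ is given by (\ref{eq_optimum}).
\end{theorem}

The designer can prescribe more than a tangent space. In the next theorem, $\bm{\iota}$ parametrizes compact pieces of a desired constraint set. The hypothesis on $\bmu\circ\bm{\iota}$ says that on those pieces the parameter is identifiable and the CRB is finite.

\begin{theorem} \label{thm_dense}
In an algebraic model, let $\nu<m<n$, and let $\mathcal{D}\subset\R^{n-m}$ be a finite disjoint union of closed balls. Let $\bm{\iota}$ be a smooth map from a neighbourhood of $\mathcal{D}$ into $\Theta\setminus\mathcal{E}$ such that $\bmu\circ\bm{\iota}$ is an injective immersion. For each $q\ge1$ there are maps $\tilde{\bm{\iota}}$, arbitrarily close to $\bm{\iota}$ in $C^q(\mathcal{D})$, such that
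\begin{enumerate}
\item some $\R^m$-valued constraint function vanishes and has rank $m$ on $\tilde{\bm{\iota}}(\mathcal{D})$, and
\item for all large $N$, and for all $N\ge1$ in Gaussian noise, there are estimators $\hth_N$, unbiased on the zero set of that function, for which $N\,\mathsf{cov}(\hth_N)$ converges to the constrained CRB $\bm{C}$ uniformly on $\tilde{\bm{\iota}}(\mathcal{D})$.
\end{enumerate}
\end{theorem}

Both theorems use constraint functions of the form
\begin{equation}
\bm{f}(\bth)=\begin{bmatrix}\bm{\psi}(\bth)-\bm{a}(\bmu(\bth))\\ \bm{b}(\bmu(\bth))\end{bmatrix}, \label{eq_standard}
\end{equation}
defined where $\phi\ne0$. Here $\bm{a}=(\bm{a}',a_{\nu+1})$ maps $\R^p$ to $\R^{\nu}\times\R$, and $\bm{b}$ maps $\R^p$ to $\R^{m-\nu-1}$. We need two lemmas. The first shows that such constraints can have any admissible tangent space.

\begin{lem} \label{lem_tangent}
Let $\bth\notin\mathcal{E}$ and $m>\nu$. Let $\mathcal{T}\subset\R^n$ be a subspace of dimension $n-m$ on which $D\bmu(\bth)$ is injective. Then there are matrices $\bm{A}$ and $\bm{B}$, with $\nu+1$ and $m-\nu-1$ rows, such that
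\begin{equation}
\ker\begin{bmatrix}D\bm{\psi}-\bm{A}D\bmu\\ \bm{B}D\bmu\end{bmatrix}=\mathcal{T}. \notag
\end{equation}
If $\bth$ and $\mathcal{T}$ vary smoothly over a ball, then $\bm{A}$ and $\bm{B}$ can be chosen to vary smoothly.
\end{lem}
\begin{proof}
Let $\mathcal{R}$ be the row space of $D\bmu$, and let $\mathcal{T}^\circ$ be the space of row vectors that annihilate $\mathcal{T}$. Their dimensions are $r$ and $m$. Since $\mathcal{T}\cap\ker D\bmu=\{\bm{0}\}$, their sum is the whole space. Hence $\mathcal{R}\cap\mathcal{T}^\circ$ has dimension $m-\nu\ge1$. Choose a basis $\bm{\beta}_0,\dots,\bm{\beta}_{m-\nu-1}$ of it.

For $j\le\nu+1$, choose $\bm{\rho}_j\in\mathcal{R}$ such that $\bm{\alpha}_j\triangleq D\psi_j-\bm{\rho}_j$ lies in $\mathcal{T}^\circ$. Because $\delta\ne0$, the differentials of the entries of $\bth'$ are independent modulo $\mathcal{R}$. Therefore
\begin{equation}
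\bm{\alpha}_1,\dots,\bm{\alpha}_\nu,\ \bm{\beta}_0,\dots,\bm{\beta}_{m-\nu-1} \notag
\end{equation}
is a basis of $\mathcal{T}^\circ$. Add a multiple of $\bm{\beta}_0$ to $\bm{\rho}_{\nu+1}$ so that the coefficient of $\bm{\beta}_0$ in $\bm{\alpha}_{\nu+1}$ becomes $1$. Then $\bm{\alpha}_{\nu+1}$ can replace $\bm{\beta}_0$ in the basis. Take $\bm{A}$ with rows $\bm{\rho}_j(D\bmu)^\dagger$, and $\bm{B}$ with rows $\bm{\beta}_j(D\bmu)^\dagger$ for $j\ge1$.

Over a ball, all these spaces have constant dimension and form trivial vector bundles, so every choice can be made smoothly.
\end{proof}

The second lemma supplies enough unbiased estimators of zero to remove the excess variance. The use of polynomial ideals to describe such estimators is classical \cite{Linnik}.

\begin{lem} \label{lem_efficient}
Let $\bm{a}$ and $\bm{b}$ be polynomial, let $\mathcal{V}$ be the zero set of (\ref{eq_standard}), and put $\bg_0(\bz)\triangleq\bm{G}(\bz,\bm{a}(\bz))$. Then $\bg_0(\bmu(\bth))=\bth$ on $\mathcal{V}$. Moreover, there is a polynomial map $\bm{e}$ that vanishes on $\bmu(\mathcal{V})$ and has the following property. On the set of $\bth\in\mathcal{V}\setminus\mathcal{E}$ at which $\rank D\bm{f}=m$, the matrix $\bm{W}$ of (\ref{eq_W}) can be written as
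\begin{equation}
\bm{W}(\bth)=D\bg_0(\bmu(\bth))+\bm{\Lambda}(\bth)\,D\bm{e}(\bmu(\bth)), \notag
\end{equation}
with $\bm{\Lambda}$ continuous.
\end{lem}
\begin{proof}
The first claim is (\ref{eq_key}). Let $\bg_0'$ denote the last $\nu$ entries of $\bg_0$, and let $\bm{e}(\bz)$ consist of
\begin{equation}
P_j(\bg_0(\bz),z_j)\ \ (j\le p),\qquad \bg_0'(\bz)-\bm{a}'(\bz),\qquad \Phi(\bg_0(\bz),\bz)\,a_{\nu+1}(\bz)-1,\qquad \bm{b}(\bz). \notag
\end{equation}
All of these vanish on $\bmu(\mathcal{V})$. We claim that, at the points in question,
\begin{equation}
\ker D\bm{e}=D\bmu\,(\ker D\bm{f}). \label{eq_kernel}
\end{equation}

The inclusion $\supset$ follows by differentiating $\bm{e}\circ\bmu=\bm{0}$ along $\mathcal{V}$. Conversely, let $D\bm{e}\,\bm{v}=\bm{0}$ and put $\bm{u}\triangleq D\bg_0\,\bm{v}$. Differentiating $P_j(\bth,\mu_j(\bth))=0$ gives $\partial P_j/\partial\bth^T=-P_j'D\mu_j$. The first $p$ rows of $D\bm{e}\,\bm{v}=\bm{0}$ therefore read
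\begin{equation}
P_j'\cdot(v_j-D\mu_j\,\bm{u})=0. \notag
\end{equation}
Since $\bth\notin\mathcal{E}$, we get $\bm{v}=D\bmu\,\bm{u}$. As $a_{\nu+1}=1/\phi$ at this point, the remaining rows say that $D\bm{f}\,\bm{u}=\bm{0}$. This proves (\ref{eq_kernel}).

Let the columns of $\bU$ be an orthonormal basis of $\ker D\bm{f}$. Then $D\bg_0\,D\bmu\,\bU=\bU$, so $D\bmu\,\bU$ has full column rank and $\bm{W}$ is defined. By (\ref{eq_W}) and (\ref{eq_kernel}), the matrix $\bm{W}-D\bg_0$ vanishes on $\ker D\bm{e}$. Hence we may take $\bm{\Lambda}\triangleq(\bm{W}-D\bg_0)(D\bm{e})^\dagger$. It is continuous because $D\bm{e}$ has constant rank $p-n+m$.
\end{proof}

\begin{proof}[Proof for Theorem \ref{thm_optimal}]
Apply Lemma \ref{lem_tangent} at $\bth_0$ to the column space of $\bU$. With $\bz_0\triangleq\bmu(\bth_0)$, put
\begin{equation}
\bm{a}(\bz)\triangleq\bm{\psi}(\bth_0)+\bm{A}(\bz-\bz_0),\qquad \bm{b}(\bz)\triangleq\bm{B}(\bz-\bz_0). \notag
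\end{equation}
Then (\ref{eq_standard}) vanishes at $\bth_0$, and it has rank $m$ and the required kernel there.

By Lemma \ref{lem_efficient}, the polynomial map $\bg\triangleq\bg_0+\bm{\Lambda}(\bth_0)\bm{e}$ satisfies $\bg(\bmu(\bth))=\bth$ on $\mathcal{V}$ and $D\bg(\bz_0)=\bm{W}(\bth_0)$. Lemma \ref{lem_poly} and (\ref{eq_W}) give the estimator and its covariance. To obtain (\ref{eq_optimum}), take eigenvectors for the $n-m$ largest eigenvalues of $\bJ(\bth_0)$ as the columns of $\bU$, and compare with Theorem \ref{thm_crb}.
\end{proof}

\begin{proof}[Proof for Theorem \ref{thm_dense}]
Work on slightly larger disjoint balls, which $\bmu\circ\bm{\iota}$ embeds as a submanifold $\mathcal{M}\subset\R^p$. Apply Lemma \ref{lem_tangent} to the tangent spaces of $\bm{\iota}$. At each point $\bmu(\bth)$ of $\mathcal{M}$, with $\bth$ in the image of $\bm{\iota}$, prescribe
\begin{equation}
\bm{a}=\bm{\psi}(\bth),\qquad \bm{b}=\bm{0},\qquad D\bm{a}=\bm{A}(\bth),\qquad D\bm{b}=\bm{B}(\bth). \notag
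\end{equation}
By that lemma, the prescribed derivatives agree with the derivatives of the prescribed values in directions tangent to $\mathcal{M}$. Extending affinely in the normal directions and applying a cutoff, we obtain smooth maps $\bm{a},\bm{b}$ on $\R^p$ with these data over a neighbourhood of $\mathcal{D}$. The function (\ref{eq_standard}) then vanishes and has rank $m$ along $\bm{\iota}$.

By the Weierstrass theorem, $\bm{a}$ and $\bm{b}$ can be approximated by polynomials in $C^{q+1}$ on any compact set. The derivative of $\bm{f}$ in the $m$ directions normal to $\bm{\iota}$ is invertible, uniformly over $\mathcal{D}$. The implicit function theorem therefore gives a map $\tilde{\bm{\iota}}$ into the zero set of the perturbed constraint, and $\tilde{\bm{\iota}}\to\bm{\iota}$ in $C^q(\mathcal{D})$ as the approximation improves. For a good enough approximation, $\tilde{\bm{\iota}}(\mathcal{D})$ avoids $\mathcal{E}$ and the rank on it is still $m$.

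Fix such an approximation and apply Lemma \ref{lem_efficient}. Choose polynomial matrices $\bm{\Lambda}_k(\bz)$ that converge to $\bm{\Lambda}(\bg_0(\bz))$ uniformly on the compact set $\bmu(\tilde{\bm{\iota}}(\mathcal{D}))$. Each $\bg_k\triangleq\bg_0+\bm{\Lambda}_k\bm{e}$ inverts $\bmu$ on $\mathcal{V}$. Since $\bm{e}$ vanishes on $\bmu(\mathcal{V})$, we have $D\bg_k=D\bg_0+\bm{\Lambda}_kD\bm{e}$ there, and this tends to $\bm{W}$ uniformly on the compact set.

Finally, apply Lemma \ref{lem_poly} to $\bg_{k(N)}$. Let $k(N)\to\infty$ so slowly that the estimator exists and $N$ times the remainder in that lemma tends to zero. Then $N\,\mathsf{cov}(\hth_N)\to\bm{W}\bS\bm{W}^T=\bm{C}$ uniformly.
\end{proof}

\begin{rem}
In simple models the extra constraint can be affine. For one observation $\bm{Y}=\bm{h}\bm{s}^T+\bm{N}$ of a flat-fading channel in Gaussian noise, fix nonzero $\bm{s}_0,\bm{h}_0$ and impose $\bm{s}_0^T\bm{s}=|\bm{s}_0|^2$ and $\bm{h}_0^T\bm{h}=|\bm{h}_0|^2$. Then $\bm{Y}\bm{s}_0/|\bm{s}_0|^2$ and $\bm{Y}^T\bm{h}_0/|\bm{h}_0|^2$ are unbiased for $\bm{h}$ and $\bm{s}$.
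\end{rem}

\section{The Extra Constraint Cannot Be Dropped} \label{sec_needed}

\subsection{Failure of Minimum Constraint Functions}
In blind channel estimation, $K$ symbols $\bm{s}$ pass through $Q$ channels of $L$ taps each. The parameter is $\bth=(\bm{s},\bm{h}_1,\dots,\bm{h}_Q)$, and the full linear convolutions
\begin{equation}
\bmu(\bth)=(\bm{s}*\bm{h}_1,\dots,\bm{s}*\bm{h}_Q) \label{eq_blind}
\end{equation}
are observed in Gaussian noise.

\begin{theorem} \label{thm_blind}
Each of the following models has no design of rank $\nu$, for any $\bth_0$ and any $N$, so that $m^*=\nu+1$.
\begin{enumerate}
\item Model (\ref{eq_blind}) with $K\ge2$ and $QL\ge2$. Here $m^*=2$ for real signals, and $m^*=3$ real constraints for complex signals.
\item The intensities $|\bm{a}_j^H\bm{x}|^2$ in Gaussian noise, where $\bm{x}$ is unknown and the known vectors $\bm{a}_j$ span the space.
\item Samples from $\mathcal{N}(\bm{0},\bm{H}\bm{H}^T+\sigma^2\bm{I})$, with $\bm{H}$ unknown and $\sigma>0$ known.
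\end{enumerate}
\end{theorem}

The theorem follows from a necessary condition on the FIM at parameters that may be far from $\bth_0$. The argument is akin to the classical proof that an analytic retract of a manifold is smooth.

\begin{lem} \label{lem_obstruction}
Let $\Theta=\R^n$, let $\bmu$ be polynomial, and suppose there is a design of rank $\nu$ at $\bth_0$. Let $\Omega$ be the connected component of $\bth_0$ in $\bmu^{-1}(\mathcal{Z}(\bmu(\bth_0)))$; in Gaussian noise, $\Omega=\R^n$. Then for each $\bth_1\in\Omega$ there is a $\bth_2$ with
\begin{equation}
\bmu(\bth_2)=\bmu(\bth_1),\qquad \rank\bJ(\bth_2)=r. \notag
\end{equation}
\end{lem}
\begin{proof}
Let $\bg$ be the mean function, and put $\bm{\pi}\triangleq\bmu\circ\bg$. The constraint set has dimension $r$, and $\bmu$ is an immersion on it at $\bth_0$ by Theorem \ref{thm_crb}. So $D\bmu$ has constant rank $r$ near $\bth_0$. By the constant rank theorem, every parameter near $\bth_0$ has the same image under $\bmu$ as a nearby point of the constraint set. Hence
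\begin{equation}
\bm{\pi}(\bmu(\bth))=\bmu(\bth) \label{eq_retract}
\end{equation}
near $\bth_0$, and by analyticity on all of $\Omega$.

Differentiating (\ref{eq_retract}) gives $(D\bm{\pi}-\bm{I})D\bmu=\bm{0}$. Thus $D\bm{\pi}(\bmu(\bth))-\bm{I}$ has rank at most $p-r$ on a dense subset of $\Omega$. This is a closed condition, so it holds at $\bth_1$. Therefore $D\bm{\pi}(\bmu(\bth_1))$ fixes a subspace of dimension $r$ and has rank at least $r$.

Put $\bth_2\triangleq\bg(\bmu(\bth_1))$. Then $\bmu(\bth_2)=\bmu(\bth_1)$ by (\ref{eq_retract}), and $D\bm{\pi}=D\bmu(\bth_2)D\bg$ shows that $D\bmu(\bth_2)$ has rank $r$.
\end{proof}

\begin{proof}[Proof for Theorem \ref{thm_blind}]
In each case we show that the conclusion of Lemma \ref{lem_obstruction} fails at $\bth_1=\bm{0}$. Theorem \ref{thm_exist} then gives $m^*=\nu+1$.

In the first model, identify sequences with polynomials in $x$. The direction $(\bm{s},-\bm{h}_1,\dots,-\bm{h}_Q)$ always lies in $\ker D\bmu$. When $s(x)=1$ and $h_1(x)=x^{L-1}$ it spans the kernel, because $\dot{s}\,x^{L-1}+\dot{h}_1=0$ forces the variation $\dot{s}$ to be constant. So $r=K+QL-1$ and $\nu=1$. If $\bmu(\bth_2)=\bm{0}$, then either the symbols or all the channels are zero. The rank at $\bth_2$ is then at most $\max\{K,QL\}<r$. For complex signals all real dimensions double.

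In the other two models, only the zero parameter is equivalent to $\bm{0}$, and $D\bmu(\bm{0})=\bm{0}$. It remains to check that $\bm{0}\in\Omega$ in the third model. The covariance $\bm{R}_t$ at $t\bm{H}_0$ satisfies $\bm{R}_t\le\bm{R}_1$ for $0\le t\le1$. So $2\bm{R}_t^{-1}-\bm{R}_1^{-1}$ is positive definite, and the whole segment lies in $\Omega$.
\end{proof}

In these models the inequality of \cite{LiYeh} thus concerns an empty class of exactly unbiased estimators. It keeps its meaning for estimators that are unbiased only to first order at $\bth_0$.

\subsection{Constraints on the Data Alone}
A transmitter without channel knowledge can constrain only $\bm{s}$. In this semi-blind setting, nonlinear constraints and estimators cannot reduce the count given by ordinary training \cite{Tong}, even if only the channel is to be estimated.

\begin{theorem} \label{thm_semi}
In the real model (\ref{eq_blind}), let $\bm{s}$ range over a nonempty submanifold $\mathcal{S}\subset\R^K$ of codimension $m$, and let the channels range over a nonempty open set. If the channels have an unbiased estimator with finite variance, then $m\ge\min\{K,L\}$. Pilot symbols attain this number.
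\end{theorem}
\begin{proof}
The mean function is entire, so for $\bm{s}\in\mathcal{S}$ unbiasedness extends to all channels. Set $\bm{h}_2,\dots,\bm{h}_Q$ to zero and differentiate at $\bm{h}_1=\bm{0}$. The noiseless signal there is $\bm{0}$ for every $\bm{s}$. We therefore obtain a single linear map $\bm{A}:\R^{K+L-1}\to\R^L$ with
\begin{equation}
\bm{A}(\bm{s}*\bm{h})=\bm{h}\qquad\text{for all }\bm{s}\in\mathcal{S},\ \bm{h}\in\R^L. \notag
\end{equation}
It is surjective, so its kernel has dimension $K-1$.

Suppose $m<K$. The differences of points of $\mathcal{S}$ span a space of polynomials of dimension $d\ge K-m\ge1$. Choose a basis $u_1,\dots,u_d$ of it with strictly increasing degrees. The polynomials
\begin{equation}
u_1,\dots,u_d,\ xu_d,\dots,x^{L-1}u_d \notag
\end{equation}
have distinct degrees and lie in $\ker\bm{A}$. Hence $d+L-1\le K-1$, which gives $m\ge L$.

Conversely, fix the first $\min\{K,L\}$ symbols to be $1,0,\dots,0$. The first $L$ outputs of each channel are then unbiased for its taps.
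\end{proof}

In particular, when $K,L\ge3$, every design of rank two must involve the channel.

\subsection{Undecidability of the Exact Number}
Both values allowed by Theorem \ref{thm_exist} occur, since $m^*=\nu$ for linear signals in Gaussian noise. One might hope for an effective test that separates the two cases. There is none.

\begin{theorem} \label{thm_undecidable}
No algorithm, given a polynomial map $\bmu:\R^n\to\R^p$ with integer coefficients, decides whether $m^*=\nu$ or $m^*=\nu+1$ in Gaussian noise. This remains true for models whose FIM has constant rank.
\end{theorem}

We reduce from Hilbert's tenth problem: no algorithm decides whether an integer polynomial has an integer zero \cite{Matiyasevich}. Following Denef \cite{Denef}, we encode integers by a Pell equation. Denef's unknowns are polynomials, whereas mean functions are only entire. The next lemma shows that the growth bound implied by finite variance closes this gap.

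\begin{lem} \label{lem_pell}
Put $\tau\triangleq u_1+u_2^3$. Let $X$ and $Y$ be entire functions of $\bm{u}\in\C^2$ such that
\begin{equation}
X^2-(\tau^2-1)Y^2=1,\qquad |X|+|Y|\le Ce^{C|\bm{u}|^2}. \notag
\end{equation}
Then $Y(1,0)$ is an integer.
\end{lem}
\begin{proof}
See Appendix.
\end{proof}

\begin{proof}[Proof for Theorem \ref{thm_undecidable}]
Let $\Psi$ be an integer polynomial in $\ell$ variables. The parameters of our model are $\bm{u}\in\R^2$, the scalars $X_i,Y_i,Z_i$ for $i\le\ell$, and the scalars $\alpha_j$ for $j\le3\ell+1$. With $\tau$ as in Lemma \ref{lem_pell}, put
\begin{equation}
c_i\triangleq Y_i-(\tau-1)Z_i,\qquad E_i\triangleq X_i^2-(\tau^2-1)Y_i^2-1. \notag
\end{equation}
Let $R_1,\dots,R_{3\ell+1}$ list the polynomials $c_i$, $E_i$, $u_1E_i$ and $u_1\Psi(c_1,\dots,c_\ell)$. Define
\begin{equation}
\bmu(\bth)\triangleq\big(\bm{u},\ \alpha_1(1+R_1^2),\ \dots,\ \alpha_{3\ell+1}(1+R_{3\ell+1}^2)\big). \notag
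\end{equation}
(Products of this shape are a known device for proving that surjectivity of integer polynomials is undecidable.) The columns of $D\bmu$ that belong to $\bm{u}$ and the $\alpha_j$ form a nonsingular triangular matrix. So the rank is $p$ everywhere, and $\nu=3\ell$. We show that $m^*=\nu$ if and only if $\Psi$ has an integer zero.

Suppose $\Psi(k_1,\dots,k_\ell)=0$ with $k_i\in\Z$. For $k\in\Z$, define polynomials $A_k,B_k$ by
\begin{equation}
A_k(\tau)+B_k(\tau)\sqrt{\tau^2-1}=\big(\tau+\sqrt{\tau^2-1}\big)^k. \notag
\end{equation}
They solve the Pell equation, and $B_k(1)=k$. Impose the $3\ell$ independent polynomial constraints
\begin{equation}
X_i=A_{k_i}(\tau),\qquad Y_i=B_{k_i}(\tau),\qquad Z_i=\frac{B_{k_i}(\tau)-k_i}{\tau-1}. \notag
\end{equation}
On the constraint set every $R_j$ is constant, so $\bth$ is a polynomial in $\bmu(\bth)$. Lemma \ref{lem_poly} gives a design of rank $\nu$.

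Conversely, let $\bg$ be the mean function of a design of rank $\nu$. The constraint set has dimension $p$, and $\bmu$ is an immersion on it at $\bth_0$, so its image contains an open subset of $\R^p$. Hence $\bmu(\bg(\bz))=\bz$ on $\C^p$. Write $\bz=(\bm{u},\bm{v})$, and regard all parameters as entire functions of $\bz$ through $\bg$. They are real on $\R^p$, and
\begin{equation}
\alpha_j(1+R_j^2)=v_j. \notag
\end{equation}

Thus $1+R_j^2$ has no zero with $v_j\ne0$. By Hurwitz's theorem, its restriction to the hyperplane $v_j=0$ is either free of zeros or identically zero. The second case is impossible, because the function is positive at real points. So $R_j$ omits the values $\pm\mathrm{i}$. By Picard's theorem, applied on each complex line, $R_j$ is constant.

It follows that each $c_i$ is constant, each $E_i$ is zero, and $\Psi(c_1,\dots,c_\ell)=0$. Restrict to $\bm{v}=\bm{0}$. By Lemma \ref{lem_mean}, the pair $X_i,Y_i$ satisfies the hypotheses of Lemma \ref{lem_pell}. Since $\tau=1$ at $\bm{u}=(1,0)$, we conclude that $c_i=Y_i(1,0)\in\Z$.
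\end{proof}

\section{Models That Are Not Algebraic} \label{sec_nonalg}
Unknown phases and frequencies enter a signal through sines and cosines, so their inverse map has infinitely many branches. In Gaussian noise, two further constraints deal with any number of such parameters.

\begin{theorem} \label{thm_trig}
Let $\bth=(\bom,\bm{x})\in\R^k\times\R^{n-k}$ with $k\ge1$, and let $\bmu$ be a nonconstant polynomial map in $\bm{x}$, $\cos\omega_j$ and $\sin\omega_j$, observed in Gaussian noise. Then $m^*\le\nu+3$.
\end{theorem}
\begin{proof}
On $(-\pi,\pi)^k\times\R^{n-k}$, the model is rational in the coordinates $\tan(\omega_j/2)$ and $\bm{x}$. By Lemma \ref{lem_key}, the functions $\bm{x}$, $\cos\omega_j$ and $\sin\omega_j$ are polynomials in $(\bmu,\bm{\psi})$ where $\phi\ne0$, and $\bm{\psi}$ has $\nu+1$ entries. Choose $c\in(0,1)$ such that the hypersurface $\mathcal{V}_0\triangleq\{|\bom|^2=c,\ \phi\ne0\}$ is nonempty.

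For $\bom\in\C^k$, put $q(\bom)\triangleq\bom^T\bom$ and
\begin{equation}
F(\bom)\triangleq e^{-q(\bom)}\prod_{\bm{\gamma}\ne\bm{0}}\big(1-e^{c-q(\bom-\bm{\gamma})}\big),\qquad
\bm{S}(\bom)\triangleq\sum_{\bm{\gamma}}(\bom+\bm{\gamma})F(\bom+\bm{\gamma}), \notag
\end{equation}
where $\bm{\gamma}$ runs over $2\pi\Z^k$. Write $\beta\triangleq1+|\mathrm{Im}\,\bom|$. The factor indexed by $\bm{\gamma}$ differs from $1$ by at most $\exp(\beta^2-|\mathrm{Re}\,\bom-\bm{\gamma}|^2)$. There are $O(\beta^k)$ factors with $|\mathrm{Re}\,\bom-\bm{\gamma}|\le2\beta$, and the product of the others is bounded. Hence $F$ is entire, and
\begin{equation}
|F(\bom)|\le\exp\big(-|\mathrm{Re}\,\bom|^2+C\beta^{k+2}\big). \notag
\end{equation}
So $\bm{S}$ is entire, $2\pi$-periodic in each variable, and bounded by $\exp(C\beta^{k+2})$. Shifting the contour of integration shows that its Fourier coefficients satisfy
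\begin{equation}
|\hat{\bm{S}}_{\bm{j}}|\le\exp\big(C(1+R)^{k+2}-R|\bm{j}|\big)\qquad\text{for all }R\ge0,\ \bm{j}\in\Z^k. \label{eq_fourier}
\end{equation}
On $\mathcal{V}_0$ we have $F(\bom)>0$, and $F(\bom+\bm{\gamma})=0$ for $\bm{\gamma}\ne\bm{0}$. Therefore $\bom=\bm{S}(\bom)/F(\bom)$ on $\mathcal{V}_0$.

Choose $\bth_0\in\mathcal{V}_0$ at which the map $(\bm{\psi},F):\mathcal{V}_0\to\R^{\nu+2}$ has its largest rank. Near $\bth_0$, its level set $\mathcal{V}$ through $\bth_0$ is a submanifold of $\R^n$ of codimension at most $\nu+3$. On $\mathcal{V}$, the functions $\bm{x}$ and $e^{\pm\mathrm{i}\omega_j}$ are polynomials in $\bz=\bmu(\bth)$. So $e^{\mathrm{i}\bm{j}^T\bom}$ equals a polynomial in $\bz$ that is bounded on $\C^p$ by $(2+|\bz|)^{d|\bm{j}|}$, with $d$ independent of $\bm{j}$.

Substitute these polynomials into the Fourier series of $\bm{S}/F(\bom_0)$, and use (\ref{eq_fourier}) with $R=1+d\log(2+|\bz|)$. The series converges locally uniformly to an entire map bounded by $\exp(C\log^{k+2}(2+|\bz|))$. This map takes the value $\bom$ at $\bmu(\bth)$ for every $\bth\in\mathcal{V}$. Lemma \ref{lem_poly} now supplies unbiased estimators of $\bom$ and $\bm{x}$.
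\end{proof}

For general analytic models, $m^*-\nu$ is unbounded.

\begin{theorem} \label{thm_logistic}
Let the alphabet be finite, and let its probabilities be ratios of polynomials in $e^{\theta_1},\dots,e^{\theta_n}$ whose denominators have no zeros in $\Theta$. Then $m^*=n$.
\end{theorem}
\begin{proof}
We use the following theorem of Ax \cite{Ax}. If $x_1,\dots,x_\ell$, with $\ell\ge1$, are complex power series in one variable without constant terms and are linearly independent over $\mathbb{Q}$, then $\C(x_1,\dots,x_\ell,e^{x_1},\dots,e^{x_\ell})$ has transcendence degree at least $\ell+1$ over $\C$.

Suppose there is a design of rank less than $n$. Its mean function $\bg$ is a polynomial, and the real-analytic set $\{\bth:\bg(\bmu(\bth))=\bth\}$ is uncountable. Such a set is a countable union of analytic submanifolds \cite{KrantzParks}, so it contains a nonconstant analytic arc $\bth(t)$.

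Among the series $\theta_i(t)-\theta_i(0)$, choose a basis $x_1,\dots,x_\ell$ of their span over $\mathbb{Q}$. Then $\ell\ge1$, and every $e^{\theta_i(t)}$ is algebraic over $\C(e^{x_1},\dots,e^{x_\ell})$. Because $\bth=\bg(\bmu(\bth))$ on the arc, every $x_j$ is algebraic over that field as well. The transcendence degree is thus at most $\ell$, a contradiction.
\end{proof}

An example is the Bradley-Terry model on a connected comparison graph, in which item $i$ beats item $j$ with probability $e^{\theta_i}/(e^{\theta_i}+e^{\theta_j})$. It has $\nu=1$ and $m^*=n$.

\section{Conclusions and Discussions} \label{sec_concl}
The nullity of the FIM counts the constraints needed for a finite CRB. We have shown that, in algebraic models, an unbiased estimator needs at most one more. With that extra constraint or any larger number, the best constrained CRB is achieved to first order at almost every parameter. Without it, unbiased estimation is impossible in blind channel estimation with at least two symbols and two channel coefficients, and its possibility is undecidable for general polynomial signals.

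The constructions establish existence and are not meant as receiver algorithms. For a single convolutive channel, the degree $d$ in (\ref{eq_integral}) is the number $\binom{K+L-2}{K-1}$ of ways to divide the roots of the output between the data and the channel. We give no bound on the constant in the $O(N^{-2})$ term of (\ref{eq_optimum}), and it would be useful to know how quickly this constant can be reduced by spending more constraints. We also leave open whether the set $\mathcal{E}$ in Theorems \ref{thm_optimal} and \ref{thm_dense} can be reduced to the set where the FIM loses rank, and whether $\nu+3$ in Theorem \ref{thm_trig} can be lowered to $\nu+1$.

\appendix[Proof for Lemma \ref{lem_pell}]
For $\zeta\in\C\setminus\{0\}$ and $u_2\in\C$, set $u_1\triangleq(\zeta+\zeta^{-1})/2-u_2^3$, so that $\tau=(\zeta+\zeta^{-1})/2$. The quantity $\varrho\triangleq(\zeta-\zeta^{-1})/2$ satisfies $\varrho^2=\tau^2-1$. Define $F(\zeta,u_2)\triangleq X+\varrho Y$. The Pell equation becomes
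\begin{equation}
F(\zeta,u_2)\,F(\zeta^{-1},u_2)=1. \label{eq_unit}
\end{equation}
So $F$ has no zeros, and $F=\zeta^ke^{\chi}$ for some $k\in\Z$ and some $\chi$ holomorphic on $(\C\setminus\{0\})\times\C$.

The growth hypothesis bounds $\log|F|$ from above by a polynomial in $|\zeta|$, $|\zeta|^{-1}$ and $|u_2|$. By (\ref{eq_unit}), the same holds for $-\log|F|$, and hence for $|\mathrm{Re}\,\chi|$. The gradient estimate for harmonic functions, on discs of radii $|\zeta|/2$ and $1$, gives a bound of this type for both partial derivatives of $\chi$. By Cauchy's estimates, $\chi$ is a polynomial in $\zeta$, $\zeta^{-1}$ and $u_2$.

By (\ref{eq_unit}) again, $\chi(\zeta,u_2)+\chi(\zeta^{-1},u_2)$ is a constant $2\chi_0\in2\pi\mathrm{i}\Z$. So $\chi-\chi_0$ is a combination of the functions $\zeta^j-\zeta^{-j}$, with coefficients that are polynomials in $u_2$. Each of these functions is $\varrho$ times a polynomial in $\tau$. Therefore
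\begin{equation}
F=\pm\,\zeta^k\exp\big(\varrho\,M(\bm{u})\big) \notag
\end{equation}
for some polynomial $M$.

Suppose $M\ne0$. Choose $\bm{a}\in\C^2$ with $a_2\ne0$ and $M(\bm{a})\ne0$, and restrict to the line $\bm{u}=t\bm{a}$. There $\tau$ is a cubic polynomial in $t$. For large $|t|$, take the root $\zeta$ with $|\zeta|>1$, so that $\zeta\sim2\tau$ and $\varrho\sim\tau$. Then $\varrho M\sim\gamma t^d$ for some $\gamma\ne0$ and $d\ge3$. Along a ray on which $\gamma t^d$ is positive, $\log|F|$ grows at least like a positive multiple of $|t|^3$. This contradicts the hypothesis, which gives $\log|F|\le C|t|^2$ for large $|t|$.

Hence $F=\pm\zeta^k$, and
\begin{equation}
Y=\frac{F(\zeta,u_2)-F(\zeta^{-1},u_2)}{2\varrho}=\pm\frac{\zeta^k-\zeta^{-k}}{\zeta-\zeta^{-1}}. \notag
\end{equation}
Setting $u_2=0$ and letting $\zeta\to1$ gives $Y(1,0)=\pm k$.

\begin{thebibliography}{99}

\bibitem{StoicaMarzetta} P. Stoica and T. L. Marzetta, ``Parameter estimation problems with singular information matrices,'' \emph{IEEE Trans. Signal Process.}, vol. 49, no. 1, pp. 87--90, 2001.

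\bibitem{GormanHero} J. D. Gorman and A. O. Hero, ``Lower bounds for parametric estimation with constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, no. 6, pp. 1285--1301, 1990.

\bibitem{StoicaNg} P. Stoica and B. C. Ng, ``On the Cram\'er-Rao bound under parametric constraints,'' \emph{IEEE Signal Process. Lett.}, vol. 5, no. 7, pp. 177--179, 1998.

\bibitem{BenHaimEldar} Z. Ben-Haim and Y. C. Eldar, ``On the constrained Cram\'er-Rao bound with a singular Fisher information matrix,'' \emph{IEEE Signal Process. Lett.}, vol. 16, no. 6, pp. 453--456, 2009.

\bibitem{DoLozano} H. Do and A. Lozano, ``Cramer-Rao bound for arbitrarily constrained sets,'' arXiv:2601.19539, 2026.

\bibitem{LiYeh} Y.-H. Li and P.-C. Yeh, ``An interpretation of the Moore-Penrose generalized inverse of a singular Fisher information matrix,'' \emph{IEEE Trans. Signal Process.}, vol. 60, no. 10, pp. 5532--5536, 2012.

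\bibitem{Carvalho} E. de Carvalho, J. Cioffi, and D. Slock, ``Cram\'er-Rao bounds for blind multichannel estimation,'' in \emph{Proc. IEEE GLOBECOM}, 2000.

\bibitem{LiuBrown} R. C. Liu and L. D. Brown, ``Nonexistence of informative unbiased estimators in singular problems,'' \emph{Ann. Statist.}, vol. 21, no. 1, pp. 1--13, 1993.

\bibitem{HiranoPorter} K. Hirano and J. R. Porter, ``Location properties of point estimators in linear instrumental variables and related models,'' \emph{Econometric Rev.}, vol. 34, pp. 720--733, 2015.

\bibitem{SomekhBaruch} A. Somekh-Baruch, A. Leshem, and V. Saligrama, ``On the non-existence of unbiased estimators in constrained estimation problems,'' arXiv:1609.07415, 2016.

\bibitem{Nitzan} E. Nitzan, T. Routtenberg, and J. Tabrikian, ``Cram\'er-Rao bound for constrained parameter estimation using Lehmann-unbiasedness,'' arXiv:1802.02384, 2018.

\bibitem{Halmos} P. R. Halmos, ``The theory of unbiased estimation,'' \emph{Ann. Math. Statist.}, vol. 17, no. 1, pp. 34--43, 1946.

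\bibitem{Hoeffding} W. Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, vol. 19, no. 3, pp. 293--325, 1948.

\bibitem{Brown} L. D. Brown, \emph{Fundamentals of Statistical Exponential Families}. Institute of Mathematical Statistics, 1986.

\bibitem{DrtonSullivant} M. Drton and S. Sullivant, ``Algebraic statistical models,'' \emph{Statist. Sinica}, vol. 17, pp. 1273--1297, 2007.

\bibitem{Stefanski} L. A. Stefanski, ``Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models,'' \emph{Comm. Statist. Theory Methods}, vol. 18, no. 12, pp. 4335--4358, 1989.

\bibitem{HornJohnson} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}. Cambridge University Press, 1985.

\bibitem{Lang} S. Lang, \emph{Algebra}, 3rd ed. Springer, 2002.

\bibitem{Linnik} Yu. V. Linnik, \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society, 1968.

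\bibitem{Tong} L. Tong, B. M. Sadler, and M. Dong, ``Pilot-assisted wireless transmissions,'' \emph{IEEE Signal Process. Mag.}, vol. 21, no. 6, pp. 12--25, 2004.

\bibitem{Matiyasevich} Yu. V. Matiyasevich, \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{Denef} J. Denef, ``The Diophantine problem for polynomial rings and fields of rational functions,'' \emph{Trans. Amer. Math. Soc.}, vol. 242, pp. 391--399, 1978.

\bibitem{Ax} J. Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.}, vol. 93, no. 2, pp. 252--268, 1971.

\bibitem{KrantzParks} S. G. Krantz and H. R. Parks, \emph{A Primer of Real Analytic Functions}, 2nd ed. Birkh\"auser, 2002.

\end{thebibliography}

\end{document}
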